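# Extreme fractional stable matchings and vertex weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abeledo and Rothblum characterized the extreme points of the fractional stable matching polytope of an arbitrary finite graph with strict preferences. We give a short, self-contained proof of their theorem. One identity turns the relevant stability constraints into equations $p_u+p_v=1$ on vertex weights, and half-integrality and the odd cycle condition follow from it together. The proof uses neither linear programming duality nor the integrality theorem for bipartite graphs, which becomes a corollary.

## 1. Introduction

In the *stable matching problem* of Gale and Shapley [5], each vertex of a graph ranks its neighbors strictly. One seeks a matching in which no two adjacent vertices would both rather be paired with each other. The natural linear relaxation of this problem defines the *fractional stable matching polytope*. Vande Vate [12] and Rothblum [9] showed that for bipartite graphs the extreme points of this polytope are the stable matchings. Further proofs for the bipartite case were given by Roth et al. [8], Teo and Sethuraman [11] and Könemann et al. [7].

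Abeledo and Rothblum [1] treated general graphs. They associated a subgraph $G_{T(x)}$ with each point $x$ of the polytope. Their main result [1, Theorem 6.12] states that $x$ is extreme exactly when it is half-integral and every component of $G_{T(x)}$ having an edge of value $1/2$ contains an odd cycle. Related bipartiteness conditions appear in the integrality criteria of Chen et al. [3], Farczadi and Guričanová [4] and Xiao [13].

The proof in [1] has three stages. Half-integrality is obtained by applying Rothblum's theorem to a bipartite double cover. Linear programming duality then identifies constraints that hold with equality. Finally, the problem is restricted to the components of $G_{T(x)}$, and the convex decompositions of $x$ are analyzed on each of them. The first two stages can be shortened with the threshold rounding of [11] and a quadratic identity; see [13] for these tools in the setting of kernels. That route still leaves the odd cycle condition to a separate argument, and we know of no earlier proof that obtains both conditions at once.

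Our proof replaces all three stages. Given $x$, let every vertex $w$ covered by its support place a weight $p_w$ on its favorite edge in the support. For an edge $\{u,v\}$ of $G_{T(x)}$, the left-hand side of the stability constraint then equals $p_u+p_v$. It follows that every solution of the equations $p_u+p_v=1$ gives a vector that satisfies with equality all constraints that are tight at $x$. If $x$ is extreme, this vector must be $x$. Taking the weights $0$ and $1$ on bipartite components and $1/2$ elsewhere proves that both conditions are necessary, and the same equations prove that they are sufficient.

Several ingredients are known. The use of favorite support edges, and the counting argument in Lemma 4.1, come from Rothblum's bipartite proof [9]; see also Schrijver [10, Chapter 18]. The conclusions of that lemma appear in [1], where they are derived using duality. For half-integral points, the observation that stability constraints link the values on two favorite edges is used in [1, Lemma 6.10] and [4, Theorem 5]. Alternation around an odd cycle is familiar from Balinski's theorem on fractional matchings [2]. Our contribution is to use arbitrary vertex weights at an arbitrary point of the polytope, before half-integrality is known. This is what makes the double cover, duality, rounding and the restricted problems unnecessary.

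Section 2 fixes the notation. Section 3, which is not needed later, reproves that the polytope is nonempty. Section 4 introduces the vertex weights. In Section 5 we determine which half-integral points of the polytope are convex combinations of stable matchings, and we prove the main theorem. Thus Theorems 3.3, 6.11 and 6.12 of [1] are all recovered in full.

## 2. Preliminaries and background

Throughout, $(G;P)$ is a *stable matching problem*. This means that $G=(V,E)$ is a finite simple graph and that $P$ gives each vertex $v$ a strict linear order $<_v$ on $N(v)\cup\{v\}$ with least element $v$. Here $N(v)$ is the set of neighbors of $v$, and $u<_v w$ means that $v$ prefers $w$ to $u$. For $F\subseteq E$, let $V_F$ be the set of vertices covered by $F$ and let $G_F=(V_F,F)$. The unit vector of an edge $e$ in $\mathbb R^E$ is denoted $\chi(e)$.

The edges that *dominate* an edge $\{u,v\}$ are the edges $\{u,i\}$ with $i\geqslant_u v$ and the edges $\{v,j\}$ with $j\geqslant_v u$. In particular, every edge dominates itself. A matching is *stable* if every edge of $G$ is dominated by one of its edges. For $x\in\mathbb R^E$, put

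$$d_v(x)=\sum_{u\in N(v)}x_{u,v},\qquad s_{u,v}(x)=x_{u,v}+\sum_{i>_u v}x_{u,i}+\sum_{j>_v u}x_{v,j}.$$

Thus $s_{u,v}(x)$ is the total value of the edges that dominate $\{u,v\}$. The *fractional stable matching polytope* $FSM(G;P)$ is defined by

$$d_v(x)\leqslant 1\quad\text{for each } v\in V, \tag{1}$$

$$x_{u,v}\geqslant 0\quad\text{for each } \{u,v\}\in E, \tag{2}$$

$$s_{u,v}(x)\geqslant 1\quad\text{for each } \{u,v\}\in E. \tag{3}$$

The integral solutions of (1) and (2) are the incidence vectors of matchings, and for these (3) is the definition of stability. Hence the integral points of $FSM(G;P)$ are the incidence vectors of stable matchings, and $FSM(G;P)$ contains their convex hull $SM(G;P)$. A vector is *half-integral* if all its coordinates lie in $\{0,1/2,1\}$.

For $x\in FSM(G;P)$, let $A(x)$ be the set of all $y\in\mathbb R^E$ that satisfy with equality each of the constraints (1)–(3) that is tight at $x$. If $x$ is a convex combination of points of $FSM(G;P)$ with positive coefficients, then all these points lie in $A(x)$. If $y\in A(x)$, then $x\pm\varepsilon(y-x)\in FSM(G;P)$ for small $\varepsilon>0$. These two remarks give the usual criterion

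$$x\text{ is an extreme point of }FSM(G;P)\iff A(x)=\{x\}. \tag{4}$$

The *support* of $x$ is $E_+(x)=\{e\in E: x_e>0\}$. If it covers $v$, let $\bar\sigma_x(v)$ and $\underline\sigma_x(v)$ be the neighbors that $v$ ranks highest and lowest among those $u$ with $x_{u,v}>0$. Otherwise let $\bar\sigma_x(v)=\underline\sigma_x(v)=v$. As in [1], define

$$T(x)=\{\{u,v\}\in E:\ v\geqslant_u\underline\sigma_x(u)\text{ and }u\geqslant_v\underline\sigma_x(v)\}. \tag{5}$$

Clearly $E_+(x)\subseteq T(x)$.

## 3. Existence of fractional stable matchings

The following argument is the first phase of Irving's algorithm [6], phrased as a minimal choice.

**Theorem 3.1** (Abeledo and Rothblum [1]). *The polytope $FSM(G;P)$ is nonempty.*

**Proof.** For $F\subseteq E$ and $w\in V_F$, let $b_F(w)$ be the favorite neighbor of $w$ in $G_F$. If $b_F(w)=v$, call $w$ a *witness* for every edge $\{u,v\}$ with $u<_v w$. Choose an inclusion-minimal $F$ such that every edge outside $F$ has a witness. This is possible because $F=E$ has the property.

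Suppose that $b_F(w)=b_F(w')=v$ with $w>_v w'$, and delete $\{v,w'\}$ from $F$. Since $b_F(v)\neq w'$, every vertex of $V_F$ other than $w'$ keeps its favorite neighbor. Moreover, $w$ is a witness for the deleted edge and for all edges previously witnessed by $w'$. This contradicts minimality. Hence $b_F$ is injective, and so it permutes $V_F$. Therefore

$$x=\tfrac12\sum_{w\in V_F}\chi(\{w,b_F(w)\})$$

satisfies (1) and (2).

If $\{u,v\}\in F$, the terms indexed by $u$ and $v$ each contribute $1/2$ to $s_{u,v}(x)$. Any other edge $\{u,v\}$ has a witness $w$, say with $b_F(w)=v$. Then $b_F(v)\geqslant_v w>_v u$, so the terms indexed by $v$ and $w$ each contribute $1/2$. Thus (3) holds. □

## 4. Fractional stable matchings and vertex weights

Fix $x\in FSM(G;P)$. Let $W$ be the set of vertices covered by $E_+(x)$, and write $\bar\sigma,\underline\sigma$ for $\bar\sigma_x,\underline\sigma_x$. We first record how best and worst partners are related.

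**Lemma 4.1.** (a) *The map $\bar\sigma$ permutes $W$ with inverse $\underline\sigma$, and $d_v(x)=1$ for each $v\in W$.*

(b) *If $\{u,v\}\in T(x)$, then $v\leqslant_u\bar\sigma(u)$. In particular, $G_{T(x)}$ has vertex set $W$.*

**Proof.** Suppose that $\{u,v\}\in T(x)$ and $v\geqslant_u\bar\sigma(u)$. Then $x_{u,i}=0$ for all $i>_u v$, so

$$1\leqslant s_{u,v}(x)=\sum_{j\geqslant_v u}x_{v,j}\leqslant d_v(x)\leqslant 1.$$

Equality holds throughout, so $\underline\sigma(v)\geqslant_v u$. Together with (5), this gives

$$d_v(x)=1\quad\text{and}\quad\underline\sigma(v)=u. \tag{6}$$

In particular $x_{u,v}>0$, which rules out $v>_u\bar\sigma(u)$ and proves (b).

For (a), apply (6) to any $u\in W$ and $v=\bar\sigma(u)$. We get $\underline\sigma(\bar\sigma(u))=u$. Thus $\bar\sigma$ maps the finite set $W$ injectively into itself, and hence onto itself. By (6), $d_v(x)=1$ for every $v$ in its image. □

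For $w\in W$, let $e_w=\{w,\bar\sigma(w)\}$. The two ends of an edge may both select it in this way. For $p\in\mathbb R^W$, define

$$y^p=\sum_{w\in W}p_w\,\chi(e_w).$$

This vector vanishes outside $E_+(x)$. The proof of the main theorem rests on identity (8) below.

**Lemma 4.2.** *For every $p\in\mathbb R^W$,*

$$d_v(y^p)=p_v+p_{\underline\sigma(v)}\quad\text{for each } v\in W, \tag{7}$$

$$s_{u,v}(y^p)=p_u+p_v\quad\text{for each } \{u,v\}\in T(x). \tag{8}$$

**Proof.** By Lemma 4.1(a), $e_w$ contains $v$ exactly when $w=v$ or $w=\underline\sigma(v)$. This gives (7).

Let $\{u,v\}\in T(x)$. By Lemma 4.1(b), both $e_u$ and $e_v$ dominate $\{u,v\}$. Suppose that $e_w$ does so for some $w\notin\{u,v\}$. By symmetry we may assume that $e_w=\{u,w\}$ and $w>_u v$. Then $\underline\sigma(u)=w>_u v$, contrary to (5). This gives (8). □

Call $p\in\mathbb R^W$ *balanced* if $p_u+p_v=1$ for each $\{u,v\}\in T(x)$. For example, the vector $h$ with all coordinates equal to $1/2$ is balanced. We next relate balanced vectors to $A(x)$.

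**Lemma 4.3.** (a) *If $p$ is balanced, then $y^p\in A(x)$. If also $p\geqslant0$, then $y^p\in FSM(G;P)$.*

(b) *If $x$ is half-integral, then $x=y^h$, and every $y\in A(x)$ equals $y^p$ for some balanced $p$.*

**Proof.** (a) The vector $y^p$ vanishes wherever $x$ does. By Lemma 4.2 and the inclusion $E_+(x)\subseteq T(x)$, it satisfies (1) with equality on $W$ and (3) with equality on $T(x)$.

It remains to consider (3) for an edge $\{u,v\}\notin T(x)$, say with $\underline\sigma(u)>_u v$. Then $u\in W$, and all support edges at $u$ dominate $\{u,v\}$. These edges already contribute $d_u(x)=1$ to $s_{u,v}(x)$. So if $s_{u,v}(x)=1$, no other support edge dominates $\{u,v\}$, and $s_{u,v}(y^p)=d_u(y^p)=1$. Hence $y^p\in A(x)$.

If $p\geqslant0$, then $y^p\geqslant0$, and $s_{u,v}(y^p)\geqslant d_u(y^p)=1$ for every such edge, tight or not. Hence $y^p\in FSM(G;P)$.

(b) Let $v\in W$. As $d_v(x)=1$, the support has at $v$ either one edge of value $1$ or two edges of value $1/2$. In the first case $e_v$ and $e_{\underline\sigma(v)}=\{v,\underline\sigma(v)\}$ both equal that edge. In the second case they are the two edges. Thus $x=y^h$, and (8) shows that (3) is tight at $x$ for every edge of $T(x)$.

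Any $y\in A(x)$ vanishes outside $E_+(x)=\{e_w:w\in W\}$, so $y=y^p$ for some $p\in\mathbb R^W$. By (8), $p_u+p_v=s_{u,v}(y)=1$ for each $\{u,v\}\in T(x)$. □

## 5. Extreme points of the polytope

We keep the notation of Section 4. If $p$ is balanced, then $p_u-1/2=-(p_v-1/2)$ for each edge $\{u,v\}$ of $G_{T(x)}$. Following this relation around an odd cycle, and then along paths, shows that

$$\text{a balanced } p \text{ equals } 1/2\text{ on each component of }G_{T(x)}\text{ containing an odd cycle.} \tag{9}$$

Our first application is not used in the proof of the main theorem.

**Theorem 5.1** (Abeledo and Rothblum [1, Theorem 6.11]). *A half-integral $x\in FSM(G;P)$ lies in $SM(G;P)$ if and only if $G_{T(x)}$ is bipartite. It is then the average of the incidence vectors of two stable matchings, possibly equal.*

**Proof.** If $G_{T(x)}$ is bipartite, let $p$ and $q$ be the indicator vectors of its two sides. Both are balanced. By Lemma 4.3, $y^p$ and $y^q$ are integral points of $FSM(G;P)$, and $x=y^h=(y^p+y^q)/2$.

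Conversely, if $x\in SM(G;P)$, then $A(x)$ contains an integral vector. By Lemma 4.3(b) it has the form $y^p$ with $p$ balanced. Suppose that $v$ lies on an odd cycle of $G_{T(x)}$. By (5) and Lemma 4.1(b), $v$ ranks its two neighbors on the cycle weakly between $\underline\sigma(v)$ and $\bar\sigma(v)$, so $\underline\sigma(v)\neq\bar\sigma(v)$. Therefore the value of $y^p$ on $e_v$ is $p_v$. This is $1/2$ by (9), a contradiction. □

We now prove the main theorem.

**Theorem 5.2** (Abeledo and Rothblum [1, Theorem 6.12]). *For any stable matching problem $(G;P)$, a point $x\in FSM(G;P)$ is extreme if and only if it is half-integral and every component of $G_{T(x)}$ having an edge $e$ with $x_e=1/2$ contains an odd cycle.*

**Proof.** Suppose that $x$ is extreme. On each bipartite component of $G_{T(x)}$, let $p$ be $0$ on one side and $1$ on the other. On all other components let $p$ be $1/2$. Then $p$ is balanced, so $x=y^p$ by Lemma 4.3(a) and (4). Each nonzero coordinate $x_{u,v}$ is therefore $p_u$, $p_v$ or $p_u+p_v=1$. Thus $x$ is half-integral, and it is integral on every bipartite component.

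Conversely, suppose that $x$ satisfies the two conditions, and let $y\in A(x)$. By Lemma 4.3(b), $x=y^h$ and $y=y^p$ with $p$ balanced. Consider an edge $\{u,v\}$.

- If $x_{u,v}=0$, then $y_{u,v}=0$.
- If $x_{u,v}=1$, then $\{u,v\}$ is the only support edge at $u$, so $y_{u,v}=d_u(y)=1$.
- If $x_{u,v}=1/2$, then its component contains an odd cycle. By (9), $p_u=p_v=1/2$, so $y_{u,v}=y^h_{u,v}=x_{u,v}$.

Hence $y=x$, and $x$ is extreme by (4). □

The bipartite theorem, which is an input to the proof in [1], follows at once.

**Corollary 5.3** (Vande Vate [12], Rothblum [9]). *If $G$ is bipartite, then $FSM(G;P)=SM(G;P)$.*

**Proof.** No subgraph of $G$ contains an odd cycle. By Theorem 5.2, every extreme point of $FSM(G;P)$ is integral. □
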